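# Stochastic Acceleration via Last-Layer-Only Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum costs one stored number per parameter. The SCALE optimizer of Glentis et al. (2026) keeps it only in the output layer, a choice understood as a compromise that saves memory. We prove that this choice can also accelerate training. On least squares with small batches, SGD with a common momentum coefficient needs time linear in the condition number $\kappa$, however it is tuned. Deleting the momentum of the hidden layers reduces the time to $\sqrt{\kappa\tilde\kappa}$ when the layers have comparable kernels, where $\tilde\kappa$ is the statistical condition number. This is the rate of accelerated SGD, and no assignment of momentum to layers improves it in the worst case. Our general bound allows noncommuting and low-rank hidden kernels. It yields a necessary and sufficient condition for the square-root speedup, which even one momentum-free parameter can meet. For scalar-output networks of any depth, a rescaling symmetry guarantees the condition, and we prove a quadratic separation for the nonlinear dynamics near an interpolating solution. Finally, in any sufficiently redundant linear model with $n$ training examples, momentum on $4n$ parameters gives full acceleration, and $n-1$ can be necessary.

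## 1 Introduction

Heavy-ball momentum (Polyak, 1964) replaces the condition number of a quadratic by its square root when gradients are exact. With small batches and constant hyperparameters, that gain disappears (Kidambi et al., 2018). Accelerated SGD (Jain et al., 2018) recovers it through a different update rule. Both methods store an auxiliary vector as large as the model.

Memory-efficient optimizers try to discard this vector. SCALE (Glentis et al., 2026) normalizes gradients column by column, keeps momentum only in the output layer, and matches Adam in language-model pretraining. Its authors justify the placement of momentum with a convergence bound for SGD with layer-wise coefficients. That bound favors large momentum in every layer. It treats zero momentum as a concession, acceptable where the gradient variance is small.

This leaves a basic question open:

> **Can momentum in the last layer alone be provably faster than momentum in every layer?**

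We show that it can, by a factor that grows without bound. Momentum in the last layer moves the predictions quickly along flat directions, but it also turns sampling noise into long-lived oscillations along sharp directions. Layers without momentum act on the same predictions and damp those oscillations. Giving them the same momentum removes the damping.

**Contributions.** We analyze the layer-wise momentum update of Glentis et al. (2026, Theorem 2.1), with constant hyperparameters and squared loss.

1. Last-layer momentum attains the guarantee of accelerated SGD, including the statistical rate under label noise, at batch sizes down to one (Theorem 2.4). It is worst-case optimal among all layer-wise momentum choices (Proposition 2.1).
2. As a block of flat directions becomes flatter, the speedup occurs if and only if no sharp eigenvector of the last-layer kernel is invisible to the hidden layers (Theorem 2.6).
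3. The guarantee extends to nonlinear networks (Theorem 3.2). We obtain quadratic separations for deep networks and for a head with many more outputs than features (Section 4).
4. In redundant models, the momentum buffer needed for acceleration has worst-case size $\Theta(n)$, regardless of the number of parameters (Theorem 3.3).

### 1.1 Related Works

**Stochastic acceleration.** Jain et al. (2018) proved the $\sqrt{\kappa\tilde\kappa}$ rate for least squares. Liu and Belkin (2020), Ferbach et al. (2025), and Wan and Fang (2026) developed related methods, all with full-size auxiliary state. For classical heavy ball, Kidambi et al. (2018) and Paquette and Paquette (2021) showed the absence of small-batch acceleration. Morwani et al. (2026), Wang et al. (2026), and Garg and Dereziński (2026) quantify its benefit at larger batches. We show that the small-batch obstruction depends on sharing one coefficient across the model.

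**Partial momentum.** Besides SCALE, FRUGAL (Zmushko et al., 2025) and AdaPM (2025) retain optimizer state on only part of the model. AdaPM motivates this by comparing SGD with accelerated SGD in regimes where variance dominates. To our knowledge, it has not been shown that the interaction between layers with and without momentum creates acceleration.

**Damping.** Combining a gradient step with a momentum step *on the same parameters* underlies linear coupling (Allen-Zhu and Orecchia, 2017), quasi-hyperbolic momentum (Ma and Yarats, 2019), and aggregated momentum (Lucas et al., 2019). Its continuous counterpart is Hessian-driven damping (Alvarez et al., 2002). Our damping condition adapts the observability test of Hautus (1969) and its resolvent form (Burq and Zworski, 2004; Miller, 2005).

## 2 Methodology

Let $\theta=[\theta_1,\dots,\theta_L]$ and $\ell(\theta)=\frac12|e(\theta)|^2$, where $e(\theta)\in\mathbb R^n$ is the residual. In this section the model is linear:
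$$e(\theta)=\sum_lJ_l\theta_l-y,\qquad K_l=J_lJ_l^\top,\qquad \sum_lK_l\succ0 .$$
We call $K_l$ the kernel of layer $l$. We write $|v|_A^2=\langle v,Av\rangle$, use $\|\cdot\|$ for the operator norm, and let $\lesssim$ hide absolute constants.

With $e_t=e(\theta^t)$ and sampling noise $\xi_t$, SGD with layer-wise momentum is
$$g_l^t=J_l^\top(e_t+\xi_t),\qquad m_l^t=\beta_lm_l^{t-1}+(1-\beta_l)g_l^t,\qquad \theta_l^{t+1}=\theta_l^t-\eta_lm_l^t, \tag{1}$$
where $m_l^{-1}=0$, $\eta_l\ge0$ and $\beta_l\in[0,1)$. *Common momentum* means that all $\beta_l$ are equal, which includes plain SGD. *Last-layer momentum* means that $\beta_l=0$ for $l<L$.

We use two standard sampling models with batch size $B\ge1$.

- **(G) Gaussian streaming.** Each sample has features $J_l^\top a$ with $a\sim N(0,I_n)$, and independent centered label noise of variance $\sigma^2$. Here $\ell$ is the excess risk, and the conditional covariance of $\xi_t$ is $((|e_t|^2+\sigma^2)I+e_te_t^\top)/B$.
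- **(F) Finite data.** Each of $n$ examples enters the batch independently with probability $B/n\le1/2$. Then $\xi_t=(Q_t-I)e_t$, where $Q_t$ is diagonal with entries $0$ or $n/B$. The conditional covariance is $(n/B-1)\operatorname{diag}(e_{t,i}^2)$, and we set $\sigma=0$.

For $\sigma=0$, we compare methods through the **training time**
$$\mathcal T=\sup_{e_0\ne0}\ \sum_{t\ge0}\sqrt{\mathbb E\,\ell(\theta^t)/\ell(\theta^0)} .$$
Any guarantee $\mathbb E\ell(\theta^t)\le M\exp(-t/\tau)\ell(\theta^0)$ implies $\mathcal T\le\sqrt M(2\tau+1)$.

### 2.1 Momentum in every layer

We first record what full-size momentum can achieve. Part (a) below is a version of the known obstruction for heavy ball. Part (b) covers every assignment of coefficients.

**Proposition 2.1.** *Consider (G) or (F) with $\sigma=0$.*

*(a) With common momentum and $K=\sum_l\eta_lK_l\succ0$,*
$$\mathcal T\ge\frac{\operatorname{tr}K}{4B\,\lambda_{\min}(K)} .$$

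*(b) Suppose an orthogonal projection $\Pi$ of rank $k\ge32B$ and a unit vector $v$ satisfy $K_l\succeq\Pi$ and $|v|_{K_l}^2\le\lambda\le1$ for all $l$. Then every choice of $(\eta_l,\beta_l)$ has*
$$\mathcal T\ge\frac{k}{48B\sqrt\lambda}.$$

The two bounds differ by a square root in the small eigenvalue. We will attain the second with a single momentum layer.

### 2.2 Momentum in the last layer

Fix relative learning rates $\alpha_l\ge0$ for the hidden layers, and put
$$K_{\rm h}=\sum_{l<L}\alpha_lK_l,\qquad K_{\rm o}=K_L,\qquad \lambda=\lambda_{\min}(K_{\rm o}).$$
With $\eta_l=\alpha_l\eta$ and $\beta_L=\beta$, last-layer momentum gives
$$e_{t+1}=e_t-\eta K_{\rm h}(e_t+\xi_t)-\eta_L(1-\beta)K_{\rm o}\sum_{u\le t}\beta^{t-u}(e_u+\xi_u). \tag{2}$$
If the two kernels are proportional, (2) is quasi-hyperbolic momentum on the predictions, although no parameter runs that method. In a network the kernels need not commute, and $K_{\rm h}$ may have low rank. The dynamics then do not split into scalar recursions.

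**Assumption 2.2 (noise).** There are $\tilde\kappa\ge1$ and $R>0$, with $R^2\ge\|K_{\rm h}\|$, such that conditionally on the past,
$$\mathbb E\xi_t=0,\qquad \mathbb E|\xi_t|^2\le\tilde\kappa(|e_t|^2+\sigma^2),\qquad \mathbb E|\xi_t|_{K_{\rm h}}^2\le R^2(|e_t|^2+\sigma^2).$$

These are moment conditions of the type used by Jain et al. (2018). Both sampling models have $\tilde\kappa\lesssim1+n/B$. We may take $R^2=\|K_{\rm h}\|+2\operatorname{tr}K_{\rm h}/B$ in (G), and $R^2=\|K_{\rm h}\|+(n/B)\max_i(K_{\rm h})_{ii}$ in (F).

**Assumption 2.3 (damping).** We have $\lambda>0$. There are $C\ge0$, $\Gamma\in\{0\}\cup[1,\infty)$ and $\Lambda\ge\lambda$ such that, for all $v$ and all $\mu\ge0$,
$$|v|_{K_{\rm o}}^2\le C|v|_{K_{\rm h}}^2+\Gamma^2\big|(K_{\rm o}+\mu I)^{-1/2}(K_{\rm o}-\mu I)v\big|^2+\Lambda|v|^2. \tag{3}$$

The simplest case is $K_{\rm o}\preceq CK_{\rm h}$, with $\Gamma=0$ and $\Lambda=\lambda$. In general, the hidden layers need only see approximate eigenvectors of $K_{\rm o}$ whose eigenvalues exceed $\Lambda$.

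**Theorem 2.4.** *There are absolute constants $c,M>0$ with the following property. Under Assumptions 2.2 and 2.3, define*
$$\bar R^2=R^2+\Gamma^2\tilde\kappa\|K_{\rm h}\|,\qquad \tau=\sqrt{\frac{C\tilde\kappa\bar R^2}{\lambda}}+\Gamma^2\tilde\kappa\sqrt{\frac{\|K_{\rm o}\|}{\lambda}}+\frac{\tilde\kappa\Lambda}{\lambda}.$$
*Run (1) with*
$$\beta_l=0,\quad \eta_l=\frac{c\,\alpha_l}{\bar R^2}\quad(l<L),\qquad \beta_L=1-\frac c\tau,\quad \eta_L=\frac{c}{\tau\lambda}. \tag{4}$$

*(a) If $\sigma=0$, then*
$$\sum_{t\ge0}\exp\Big(\frac t{M\tau}\Big)\,\mathbb E\ell(\theta^t)\le M\tau\,\ell(\theta^0).$$
*In particular, $\mathcal T\lesssim\tau$.*

*(b) For any $\sigma$ and any integer $T\ge\tau$, the average $\bar\theta$ of $\theta^{T+1},\dots,\theta^{2T}$ satisfies*
$$\mathbb E\ell(\bar\theta)\le M\exp\Big(-\frac T{M\tau}\Big)\ell(\theta^0)+\frac{M\tilde\kappa\sigma^2}{T}.$$

**Remark 2.5.** Take (G) with $B=1$ and layer kernels within constant factors of one another. Put $\kappa=\operatorname{tr}K_{\rm o}/\lambda$. Then $\tau\asymp\sqrt{\kappa\tilde\kappa}$, while every common momentum has $\mathcal T\gtrsim\kappa$. Part (b) gives the minimax variance order $n\sigma^2/T$. Both terms match those of accelerated SGD. A fixed preconditioner, such as a fixed scale for each column, can be absorbed into $J_l$.

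**Proof Sketch for Theorem 2.4.** The response to one noise impulse is the time difference of a noiseless trajectory. Summation by parts bounds its total energy using $\sum_t|e_t|_{K_{\rm o}}^2$ along that trajectory. An exact energy identity controls a different quantity, $\sum_t|e_t|_{K_{\rm h}}^2$. Assumption 2.3 transfers this control from $K_{\rm h}$ to $K_{\rm o}$, one temporal frequency at a time. The resulting noise amplification stays bounded even when $\eta_L$ is far above the stability limit of common momentum. Appendix A gives the proof.

A condition on eigenvectors is unavoidable. The next theorem fixes the sharp part of a problem and lets the remaining directions become flat.

**Theorem 2.6.** *Consider two layers under (G) or (F), with $\sigma=0$ and fixed $n,B$. Fix $K_{\rm o}^\circ\succ0$ and a nonzero $K_{\rm h}^\circ\succeq0$ on $\mathbb R^k$, where $k<n$. Let the layer kernels be*
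$$K_{\rm o}=K_{\rm o}^\circ\oplus\lambda I,\qquad K_{\rm h}=K_{\rm h}^\circ\oplus F_\lambda,\qquad 0\preceq F_\lambda\preceq\lambda I.$$
*As $\lambda\to0$, with hyperparameters optimized for each $\lambda$:*

1. *Common momentum has $\mathcal T=\Omega(\lambda^{-1})$.*
2. *If no eigenvector of $K_{\rm o}^\circ$ lies in $\ker K_{\rm h}^\circ$, last-layer momentum has $\mathcal T=\Theta(\lambda^{-1/2})$. No choice of the two coefficients has a better order.*
3. *Otherwise, last-layer momentum has $\mathcal T=\Omega(\lambda^{-1})$.*

The condition in item 2 is generic even for $K_{\rm h}^\circ=bb^\top$. It holds when $K_{\rm o}^\circ$ has simple eigenvalues and $b$ is orthogonal to none of its eigenvectors. Thus one redundant parameter without momentum can change the exponent, with constants that depend on the sharp part.

## 3 The Algorithm on Deep Networks

Now let $e(\theta)=n^{-1/2}(f_\theta(x_i)-y_i)_{i\le n}$ for a nonlinear network $f_\theta$. Write $J(\theta)$ for its Jacobian, and use sampling (F).

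> **Algorithm 1: SGD with last-layer momentum**
>
> **Input:** $\theta^0$, the hyperparameters (4), and $m=0$.
>
> For $t=0,1,\dots$:
> 1. Compute $g_l=J_l(\theta^t)^\top Q_te(\theta^t)$ for every layer.
> 2. For $l<L$, set $\theta_l^{t+1}=\theta_l^t-\eta_lg_l$.
> 3. Set $m\leftarrow\beta_Lm+(1-\beta_L)g_L$ and $\theta_L^{t+1}=\theta_L^t-\eta_Lm$.

**Connection to existing works.** Algorithm 1 is SCALE without column normalization. Glentis et al. use the same simplification to study where momentum should be placed. Their argument relies on the hidden layers having small variance. Ours uses the fact that different layers can change the same predictions, which common architectures guarantee.

**Lemma 3.1.** *Let $f_\theta(x)=\sum_jw_jh_j(x)$, with last layer $w$. Suppose each $h_j$ is positively homogeneous of degree one in its own block $u_j$ of layer $L-1$, on which no other feature depends. At any point of differentiability with all $w_j\ne0$,*
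$$K_L\preceq\Big(\max_j\frac{|u_j|^2}{w_j^2}\Big)K_{L-1}.$$

The block $u_j$ may be the gain of a final RMSNorm or the incoming weights of a ReLU unit. The constant does not depend on the data or on the earlier layers.

**Convergence of Algorithm 1.** The rate survives small changes in the Jacobian.

**Theorem 3.2.** *Compute (4) from a reference Jacobian $J^\circ$ whose kernels satisfy Assumption 2.3. There are $\varepsilon,D>0$, depending only on $n$, $\|J^\circ\|$ and the hyperparameters, with the following property. Suppose $e$ is $C^1$ and $\|J(\theta)-J^\circ\|\le\varepsilon$ on the closed ball of radius $\rho$ around $\theta^0$. Let $t_\rho$ be the first time the iterates leave this ball. Then*
$$\sum_{t\ge0}\exp\Big(\frac t{M\tau}\Big)\mathbb E\big[\ell(\theta^t)\mathbf 1_{t<t_\rho}\big]\lesssim\tau\,\ell(\theta^0),\qquad \Pr(t_\rho<\infty)\le\frac{D\,\ell(\theta^0)}{\rho^2}.$$

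This applies near any smooth interpolating point that satisfies Assumption 2.3. Since the constants do not involve the number of parameters, it also applies in the lazy regime of wide networks (Chizat et al., 2019).

**Size of the momentum buffer.** Theorem 2.4 depends on the smallest eigenvalue of the last-layer kernel. If we may choose which parameters receive momentum, we can replace it by that of the whole model.

**Theorem 3.3.** *Consider a linear model with Jacobian columns $\varphi_j\in\mathbb R^n$ and kernel $K=\sum_j\varphi_j\varphi_j^\top\succ0$. Allow a separate $(\eta_j,\beta_j)$ for each parameter.*

*(a) Suppose $\varphi_j^\top K^{-1}\varphi_j\le1/16$ for all $j$, and Assumption 2.2 holds with $K$ in place of $K_{\rm h}$. Then momentum on at most $4n$ parameters gives both conclusions of Theorem 2.4 with*
$$\tau\lesssim\tilde\kappa+\sqrt{\tilde\kappa R^2/\lambda_{\min}(K)} .$$

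*(b) Fix $n\ge2$ and $B$, and use (G) or (F) with $\sigma=0$. There is a family of such models, indexed by $\lambda\to0$, for which (a) gives $\mathcal T=O(\lambda^{-1/2})$, while momentum on fewer than $n-1$ parameters forces $\mathcal T=\Omega(\lambda^{-1})$.*

## 4 Examples

**Baselines.** Throughout this section, common momentum may use any constant coefficient and any constant layer-wise learning rates.

**Results for linear models.** Take (G) with $\sigma=0$, $L\ge2$ and $K\preceq K_l\preceq2K$ for all $l$. Proposition 2.1 and Theorem 2.4 give the following training times.

| Spectrum of $K$ | Common momentum | Last-layer momentum |
|---|---|---|
| Half $1$, half $\lambda\le\frac12$, with $B\le n/64$ | $\gtrsim n/(B\lambda)$ | $\asymp n/(B\sqrt\lambda)$ |
| $j^{-p}$ for $j\le n$, fixed $p>1$, with $B=1$ | $\Omega(n^p)$ | $O(n^{(p+1)/2})$ |

In the first row, no assignment of momentum to any number of layers improves the last column by more than a constant factor.

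**Results for deep networks.** At an interpolating point $\theta^*$, define the local training time
$$\mathcal T_{\rm loc}=\inf_{\rho>0}\ \limsup_{\theta^0\to\theta^*,\ \ell(\theta^0)>0}\ \sum_{t\ge0}\sqrt{\mathbb E[\ell(\theta^t)\mathbf 1_{t<t_\rho}]/\ell(\theta^0)} .$$
Two nearby inputs are enough to separate the methods.

**Corollary 4.1.** *Let $f_\theta(x)$ be jointly $C^2$ and satisfy the hypotheses of Lemma 3.1 at $\theta^*$. Fix inputs $x_1,\dots,x_{n-1}$ and a direction $b$. Put $x_n=x_1+\Delta b$ and $y_i=f_{\theta^*}(x_i)$. Suppose that at $\theta^*$:*

- *the vectors $h(x_1),\dots,h(x_{n-1}),\partial_bh(x_1)$ are linearly independent;*
- *for each layer $l$, $\nabla_{\theta_l}f(x_i)\neq0$ for some $i<n$.*

*As $\Delta\to0^+$, Algorithm 1 has $\mathcal T_{\rm loc}=\Theta(\Delta^{-1})$, whereas every common momentum has $\mathcal T_{\rm loc}=\Omega(\Delta^{-2})$.*

**Results for a wide output layer.** A language-model head has $V\gg d$ outputs, so the hidden layers can change only a small subspace of them. We model this by outputs $W^\top U^\top h$, where $h\sim N(0,\Sigma)$, $\Sigma\succ0$, $U\in\mathbb R^{d\times d}$ and $W\in\mathbb R^{d\times V}$. Output $j$ has Zipf weight $\pi_j=1/j$ in the squared loss. We linearize at a noiseless solution $(I,W)$.

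The hidden kernel has rank at most $d^2$ in dimension $dV$, so $K_{\rm o}\preceq CK_{\rm h}$ is impossible when $V>d$. Distinct token weights nevertheless give the oscillations distinct frequencies, which is enough for (3).

**Corollary 4.2.** *Suppose that, for some $k\ge1$, every $k$ consecutive columns of $W$ form a matrix $W'$ with $W'^\top W'\succeq I/4$. Then, for every $\Sigma$, Assumption 2.3 holds with*
$$C=8,\qquad\Gamma^2=25(1+8\|W\|^2)(V/k)^2,\qquad\Lambda=\lambda .$$
*For fixed $d,V,W,B$, last-layer momentum has $\mathcal T=O(\sqrt{\operatorname{cond}\Sigma})$, whereas common momentum has $\mathcal T=\Omega(\operatorname{cond}\Sigma)$.*

## 5 Conclusion

In a redundant model, parameters without momentum supply the damping that stochastic heavy ball lacks. Restricting momentum to the last layer can therefore reduce both memory and training time, and it can attain the best order available to any layer-wise momentum rule.

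The results have several limits. They concern squared loss, and the nonlinear theorem is local or lazy. The last-layer kernel must be nonsingular, which for finite scalar data requires at least $n$ features. The lower bounds concern constant hyperparameters and mean-square error. The constants in Corollary 4.2 are too large to predict gains at language-model scale. We have not analyzed SCALE's time-varying column normalization, so the mechanism's role in its measured performance remains to be tested.

## Appendix A. Proofs for Section 2

### A.1 Response matrices

For arbitrary hyperparameters, define the formal power series
$$P(z)=\sum_l\frac{\eta_l(1-\beta_l)}{1-\beta_lz}K_l,\qquad S(z)=\sum_{t\ge0}S_tz^t=\big((1-z)I+zP(z)\big)^{-1},$$
and $N(z)=\sum_tN_tz^t=I-(1-z)S(z)$. All coefficients are symmetric. With the convention $S_t=I$ for $t\le0$,
$$N_t=S_{t-1}-S_t,\qquad N_1=P(0)=\sum_l\eta_l(1-\beta_l)K_l .$$
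Write $\hat e(z)=\sum_{t\ge0}e_tz^t$, and similarly for other sequences. Update (1) gives $((1-z)I+zP)\hat e=e_0-zP\hat\xi$. Hence
$$e_t=S_te_0-\sum_{u<t}N_{t-u}\xi_u,\qquad \mathbb E|e_t|^2=|S_te_0|^2+\sum_{u<t}\mathbb E|N_{t-u}\xi_u|^2. \tag{5}$$
The second identity uses orthogonality of martingale differences.

### A.2 Proof of Theorem 2.4

Take $c\le1/12$, and set
$$\gamma=\frac c\tau,\qquad\beta=1-\gamma,\qquad A=\frac{cK_{\rm h}}{\bar R^2},\qquad \Omega=\gamma\Big(\frac{K_{\rm o}}{\lambda}\Big)^{1/2}.$$
Multiplying (3) by $\gamma^2/\lambda$ and rescaling $\mu$ gives, for all $\mu\ge0$,
$$|\Omega v|^2\le C'|v|_A^2+\Gamma^2\big|(\Omega^2+\mu I)^{-1/2}(\Omega^2-\mu I)v\big|^2+\frac{\gamma^2\Lambda}\lambda|v|^2, \tag{6}$$
where $C'=C\gamma^2\bar R^2/(c\lambda)$. Define
$$\delta=C'+\Gamma^2\|A\|+\Gamma^2\|\Omega\|+\gamma\Lambda/\lambda .$$
By the definitions of $\tau$ and $\bar R$, each summand is at most $c/\tilde\kappa$. If $\Gamma\ge1$, this gives $\|\Omega\|\le c$. If $\Gamma=0$, then $\|K_{\rm o}\|\le CR^2+\Lambda$, so $\|\Omega\|^2\le\gamma^2(\tau^2+\tau)\le2c^2$. Therefore
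$$0\preceq A\preceq\tfrac18I,\qquad\gamma I\preceq\Omega\preceq\tfrac18I,\qquad\gamma\le\delta\le4c/\tilde\kappa. \tag{7}$$

A *free trajectory* is a sequence $\psi_t=(e_t,q_t)$, with arbitrary $\psi_0$, satisfying
$$e_{t+1}=e_t-Ae_t-\Omega q_t,\qquad q_{t+1}=\beta q_t+\Omega e_{t+1}. \tag{8}$$
By (2), the start $\psi_0=(v,\Omega v)$ gives $e_t=S_tv$. The next three lemmas concern free trajectories. Their implied constants do not depend on $c$.

**Lemma A.1.** *There is an absolute $c_0\in(0,1]$ such that, with $r=\exp(c_0\gamma)$,*
$$\sum_{t\ge0}\big(|e_t|_A^2+\gamma|\psi_t|^2\big)\lesssim|\psi_0|^2,\qquad|\psi_t|^2\lesssim r^{-2t}|\psi_0|^2 .$$

*Proof.* Let $\bar\psi_t=(\psi_t+\psi_{t+1})/2=(\bar e_t,\bar q_t)$. Equation (8) is equivalent to $\mathcal M(\psi_{t+1}-\psi_t)=-\mathcal L\bar\psi_t$, where
$$\mathcal M=\begin{pmatrix}I-A/2&-\Omega/2\\-\Omega/2&(1-\gamma/2)I\end{pmatrix},\qquad\mathcal L=\begin{pmatrix}A&\Omega\\-\Omega&\gamma I\end{pmatrix}.$$
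By (7), $\|\mathcal M-I\|\le1/8$ and $\|\mathcal L\|\le1/4$. Taking the inner product with $2\bar\psi_t$ gives
$$|\psi_{t+1}|_{\mathcal M}^2-|\psi_t|_{\mathcal M}^2=-2|\bar e_t|_A^2-2\gamma|\bar q_t|^2. \tag{9}$$
In particular, $|\psi_t|_{\mathcal M}$ is nonincreasing.

The midpoint sequence is itself a free trajectory, and $\psi_0=(I+\frac12\mathcal M^{-1}\mathcal L)\bar\psi_0$. Thus $\psi_0\mapsto\bar\psi_0$ is invertible, with inverse of norm at most $2$. Every free trajectory is therefore the midpoint sequence of another whose initial norm is at most twice as large. Summing (9) for the latter gives
$$\sum_t\big(|e_t|_A^2+\gamma|q_t|^2\big)\lesssim|\psi_0|^2. \tag{10}$$

To control $|e_t|$, we use the usual auxiliary sequence for momentum (Liu, Gao and Yin, 2020). Define $q_{-1}$ by $\beta q_{-1}=q_0-\Omega e_0$, and put
$$p_t=e_t-\frac\beta\gamma\Omega q_{t-1},\qquad H=A+\frac{\Omega^2}\gamma .$$
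Then $p_{t+1}=e_t-Ae_t-\Omega q_t/\gamma=p_t-He_t$. Using $\Omega e_t=q_t-\beta q_{t-1}$,
$$|p_t|_{H^{-1}}^2-|p_{t+1}|_{H^{-1}}^2=\langle e_t,p_t+p_{t+1}\rangle=2|e_t|^2-|e_t|_A^2-\frac{|q_t|^2-\beta^2|q_{t-1}|^2}\gamma .$$
Summing, and using $A\preceq I$ and $1-\beta^2\le2\gamma$, we obtain
$$\sum_{t=0}^T|e_t|^2\le|p_0|_{H^{-1}}^2+\frac{|q_T|^2}\gamma+2\sum_{t=0}^{T-1}|q_t|^2 .$$
Since $H^{-1}\preceq\gamma\Omega^{-2}\preceq I/\gamma$, the first term is $\lesssim|\psi_0|^2/\gamma$. The other two have the same bound by (9) and (10). This proves the first claim.

Monotonicity of $|\psi_t|_{\mathcal M}$ now gives $t\gamma|\psi_t|^2\lesssim|\psi_0|^2$. Thus the norm halves within $O(1/\gamma)$ steps from any state. Iterating proves the second claim. ∎

**Lemma A.2.** $\sum_{t\ge0}|\Omega e_t|^2\lesssim\delta|\psi_0|^2$.

*Proof.* For $\Gamma=0$, sum (6) and apply Lemma A.1.

Suppose $\Gamma\ge1$. The generating functions converge on $|z|=1$, where (8) gives
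$$\frac{1-z}z\hat e=-\Omega\hat q+f_1,\qquad(1-z)\hat q=\Omega\hat e+f_2,$$
with $f_1=e_0/z-A\hat e$ and $f_2=q_0-\Omega e_0-\gamma z\hat q$. Put $\mu=|1-z|^2=-(1-z)^2/z$. Eliminating $\hat q$ from the left sides yields
$$(\Omega^2-\mu I)\hat e=(1-z)f_1-\Omega f_2 .$$
Cauchy–Schwarz in each eigencoordinate of $\Omega$ gives
$$\big|(\Omega^2+\mu I)^{-1/2}(\Omega^2-\mu I)\hat e\big|^2\le F:=|f_1|^2+|f_2|^2. \tag{11}$$

If $\mu\ge2\|\Omega\|^2$, then (11) implies $|\Omega\hat e|^2\le6\|\Omega\|^2F/\mu$. For smaller $\mu$, insert (11) into (6), which extends to complex vectors by taking real and imaginary parts. With $\chi=\min\{1,\|\Omega\|^2/\mu\}$, both cases give
$$|\Omega\hat e|^2\le C'|\hat e|_A^2+6\Gamma^2\chi F+\frac{\gamma^2\Lambda}\lambda|\hat e|^2 .$$
Moreover,
$$\chi F\lesssim\chi|\psi_0|^2+\|A\|\,|\hat e|_A^2+\gamma^2|\hat q|^2 .$$
For $z=\exp(i\phi)$ with $|\phi|\le\pi$, we have $\mu\ge4\phi^2/\pi^2$. The mean of $\chi$ over the circle is therefore $\lesssim\|\Omega\|$. By Parseval's identity and Lemma A.1,
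$$\sum_t|\Omega e_t|^2\lesssim\Big(C'+\Gamma^2(\|\Omega\|+\|A\|+\gamma)+\frac{\gamma\Lambda}\lambda\Big)|\psi_0|^2 .$$
Since $\gamma\le\|\Omega\|$, the claim follows. ∎

**Lemma A.3.** *For every $v$, $\ \sum_{t\ge1}r^t|N_tv|^2\lesssim|v|_A^2+\delta|v|^2$.*

*Proof.* Along a free trajectory, put $d_t=e_{t+1}-e_t=-Ae_t-\Omega q_t$. Then
$$|d_t|^2=\tfrac12\big(|e_t|_A^2-|e_{t+1}|_A^2+|d_t|_A^2\big)-\langle d_t,\Omega q_t\rangle .$$
Summation by parts and (8) give
$$-\sum_{t\ge u}\langle d_t,\Omega q_t\rangle=\langle\Omega e_u,q_u\rangle+\sum_{t>u}\langle\Omega e_t,\Omega e_t-\gamma q_{t-1}\rangle .$$
Absorb the terms $\frac12|d_t|_A^2$ on the left, and apply Lemmas A.1 and A.2 from time $u$. This yields
$$\sum_{t\ge u}|d_t|^2\lesssim|e_u|_A^2+|\Omega e_u||q_u|+\delta|\psi_u|^2. \tag{12}$$

We now insert the weights. A nonnegative sequence $x_t$ with tails $X_u=\sum_{t\ge u}x_t$ satisfies
$$\sum_tr^tx_t\le X_0+\gamma\sum_{u\ge1}r^uX_u, \tag{13}$$
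because $r^u-r^{u-1}\le\gamma r^u$. Lemma A.1 gives $\gamma\sum_ur^u|\psi_u|^2\lesssim|\psi_0|^2$. Hence (13) and the two preceding lemmas imply
$$\sum_tr^t|e_t|_A^2\lesssim|\psi_0|^2,\qquad\sum_tr^t|\Omega e_t|^2\lesssim\delta|\psi_0|^2 .$$
Apply (13) to $|d_t|^2$, using (12) and $\gamma|\Omega e_u||q_u|\le|\Omega e_u|^2+\gamma^2|\psi_u|^2$. Since $\gamma\le\delta$,
$$\sum_tr^t|d_t|^2\lesssim|e_0|_A^2+|\Omega e_0||q_0|+\delta|\psi_0|^2 .$$
Finally, take $\psi_0=(v,\Omega v)$. Then $d_t=-N_{t+1}v$. The middle term is $|\Omega v|^2$, which is $\lesssim\delta|v|^2$ by the $t=0$ term of Lemma A.2. ∎

**Proof of Theorem 2.4.** We return to the stochastic iterates. By Lemma A.3, Assumption 2.2 and (7), conditionally on the past,
$$\mathbb E\sum_{t\ge1}r^t|N_t\xi_u|^2\lesssim\Big(\frac{cR^2}{\bar R^2}+\delta\tilde\kappa\Big)(|e_u|^2+\sigma^2)\le5c\,(|e_u|^2+\sigma^2).$$
Fix the absolute constant $c$ so small that
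$$\mathbb E\sum_{t\ge1}r^t|N_t\xi_u|^2\le\tfrac12(|e_u|^2+\sigma^2). \tag{14}$$

Let $w_t\ge0$ be finitely supported weights with $w_{u+t}\le r^tw_u$ for all $u,t\ge0$. All second moments are finite by induction. Multiply (5) by $w_t$, sum, and use (14) and $\|S_t\|^2\lesssim r^{-2t}$. Absorbing half of the left side gives
$$\sum_tw_t\,\mathbb E|e_t|^2\lesssim w_0\tau|e_0|^2+\sigma^2\sum_tw_t. \tag{15}$$

For (a), take $w_t=r^t\mathbf 1_{t\le T}$ and let $T\to\infty$. Since $\sum_tr^{-t}\lesssim\tau$, Cauchy–Schwarz then gives $\mathcal T\lesssim\tau$.

For (b), the noise responses in (5) telescope:
$$e(\bar\theta)=\frac1T\sum_{t=T+1}^{2T}S_te_0-\frac1T\sum_{u<2T}(S_{T-u}-S_{2T-u})\xi_u .$$
Take $w_u=\min\{1,r^{u-T}\}\mathbf 1_{u\le2T}$. Then $\|S_{T-u}-S_{2T-u}\|^2\lesssim w_u$ and $\sum_uw_u\lesssim T$. By orthogonality, Assumption 2.2 and (15),
$$\mathbb E|e(\bar\theta)|^2\lesssim r^{-T}|e_0|^2+\frac{\tilde\kappa}{T^2}\big(r^{-T}\tau|e_0|^2+T\sigma^2\big).$$
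The inequalities $\tilde\kappa\le\tau\le T$ finish the proof. ∎

### A.3 Proofs of Proposition 2.1 and Theorem 2.6

All lower bounds are trivial when $\mathcal T=\infty$, so we assume $\mathcal T<\infty$.

**Lemma A.4.** *Under (G) or (F) with $\sigma=0$, every unit vector $v$ and every $z\in[0,1]$ satisfy*
$$\mathcal T\ge\frac1{1-z+\langle v,P(z)v\rangle},\qquad\sum_t\|N_t\|_F^2\le2B. \tag{16}$$
*If $P(z)v=\frac{b(1-\beta)}{1-\beta z}v$ identically in $z$, with $b>0$, then $\sum_t|N_tv|^2\ge b/2$.*

*Proof.* By (5), $\sum_t|S_tv|\le\mathcal T$. Thus $S(z)$ converges on $[0,1]$ and inverts the positive semidefinite matrix $(1-z)I+zP(z)$. The first bound follows from
$$\mathcal T\ge\langle v,S(z)v\rangle\ge\langle v,S(z)^{-1}v\rangle^{-1}.$$

Let $G=\sum_t\|N_t\|_F^2$. Start from $e_0=(1,\dots,1)$, and put $x_i=\sum_t\mathbb Ee_{t,i}^2\in[1,\infty)$. Under (G), equation (5) gives $\sum_ix_i\ge n+(G/B)\sum_ix_i$, so $G<B$.

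Under (F), put $Z_{ij}=\sum_t(N_t)_{ij}^2$ and $\nu=n/B-1\ge n/(2B)$. The coordinate version of (5) gives $x_i\ge\nu\sum_jZ_{ij}x_j$. Divide by $x_i$ and sum over $i$. Since $Z$ is symmetric and $x_i/x_j+x_j/x_i\ge2$, we get $n\ge\nu G$. Hence $G\le2B$.

For the last claim, put $a=b(1-\beta)$. On $v$, the series $N(z)$ acts as
$$\frac{az}{1-(1+\beta-a)z+\beta z^2}.$$
Square summability forces $a<2+2\beta$. The variance formula for a stable second-order autoregression then gives
$$\sum_t|N_tv|^2=\frac{b(1+\beta)}{2+2\beta-a}\ge\frac b2 .\qquad∎$$

Since $P(z)\preceq N_1/(1-z)$, the lemma also gives
$$\|N_1\|_F\le\sqrt{2B},\qquad\mathcal T\ge\big(s+|v|_{N_1}^2/s\big)^{-1}\quad\text{for }0<s\le1. \tag{17}$$

**Proof of Proposition 2.1.** (a) Apply the last claim of Lemma A.4 to an eigenbasis of $K$. Together with (16), it gives $\operatorname{tr}K\le4B$. Taking $z=1$ in (16) gives $\mathcal T\ge1/\lambda_{\min}(K)$. Combining the two proves (a).

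(b) Write $z=1-s$ and
$$p(s)=\sum_l\frac{\eta_l(1-\beta_l)}{1-\beta_l+\beta_ls}.$$
Then $P(z)\succeq p(s)\Pi$, and $sp(s)$ is nondecreasing. Cauchy–Schwarz and (16) give $\|N(z)\|_F^2\le2B/s$.

Set $s_0=16B/k\le1/2$. If $p(s_0)\ge2s_0$, then at $z=1-s_0$ the matrix $zP(z)$ has at least $k$ eigenvalues of size at least $s_0$. Each eigenvalue $x$ of $zP(z)$ gives an eigenvalue $x/(s_0+x)$ of $N(z)$. Thus $\|N(z)\|_F^2\ge k/4$, contradicting $2B/s_0=k/8$.

Hence $p(s_0)<2s_0$. At $s=s_0\sqrt\lambda$, monotonicity gives $p(s)\le2s_0/\sqrt\lambda$. By (16),
$$\mathcal T\ge\frac1{s+\lambda p(s)}\ge\frac1{3s_0\sqrt\lambda}=\frac{k}{48B\sqrt\lambda}.\qquad∎$$

**Proof of Theorem 2.6.** Let $v$ be a unit vector in the flat block. Both kernels have trace bounded away from zero and quadratic form at most $\lambda$ on $v$. Item 1 follows from Proposition 2.1(a).

For arbitrary coefficients, (17) gives $\eta_l(1-\beta_l)=O(1)$ in both layers. Thus $|v|_{N_1}^2=O(\lambda)$. Taking $s=\sqrt\lambda$ in (17) gives $\mathcal T=\Omega(\lambda^{-1/2})$.

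Under the condition in item 2, the function
$$(x,\mu)\longmapsto|x|_{K_{\rm h}^\circ}^2+\big|(K_{\rm o}^\circ+\mu I)^{-1/2}(K_{\rm o}^\circ-\mu I)x\big|^2$$
is continuous and positive for $|x|=1$ and $\mu\ge0$. It tends to infinity uniformly as $\mu\to\infty$, so it has a positive minimum. Hence (3) holds on the sharp block with $C,\Gamma$ independent of $\lambda$. The choice $\Lambda=\lambda$ covers the flat block. Theorem 2.4 gives $\mathcal T=O(\lambda^{-1/2})$.

For item 3, apply the last claim of Lemma A.4 to an eigenvector of $K_{\rm o}^\circ$ in $\ker K_{\rm h}^\circ$. With (16), this gives $\eta_2=O(1)$. Since $\beta_1=0$, (17) gives $\eta_1=O(1)$. Taking $z=1$ in (16) yields $\mathcal T\ge1/(\lambda(\eta_1+\eta_2))=\Omega(\lambda^{-1})$. ∎

## Appendix B. Proofs for Section 3

**Proof of Lemma 3.1.** For $v\in\mathbb R^n$, let $F=n^{-1/2}\sum_iv_if_\theta(x_i)$. Then $|v|_{K_l}^2=|\nabla_{\theta_l}F|^2$. Euler's identity gives $w_j\partial_{w_j}F=\langle u_j,\nabla_{u_j}F\rangle$. Divide by $w_j$, apply Cauchy–Schwarz, and sum the squares over $j$. ∎

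**Proof of Theorem 3.2.** Take $\varepsilon\le1$. The constants $D_i$ below depend only on the quantities allowed in the theorem.

If $t+1<t_\rho$, the segment from $\theta^t$ to $\theta^{t+1}$ lies in the ball. The increment $e_{t+1}-e_t$ is the average Jacobian on that segment times $\theta^{t+1}-\theta^t$. Replace this Jacobian, and those inside the current and past gradients, by $J^\circ$. Since $\|Q_u\|\le n$, the residual obeys (2) up to an additive error $\zeta_t$ with
$$|\zeta_t|\le D_1\varepsilon\sum_{u\le t}\beta^{t-u}|e_u|. \tag{18}$$

Set $\zeta_t=0$ when $t+1\ge t_\rho$. Define $\tilde e_t$ for all times by (2), with $\tilde e_0=e_0$, noise $\xi_t=(Q_t-I)\tilde e_t$, and additive error $\zeta_t$. Then $\tilde e_t=e_t$ for $t<t_\rho$, and (18) holds at all times with $\tilde e$ in place of $e$. Moreover, $\tilde e_t$ depends only on $Q_0,\dots,Q_{t-1}$, so Assumption 2.2 holds. As in (5),
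$$\tilde e_t=S_te_0-\sum_{u<t}N_{t-u}\xi_u+\sum_{u<t}S_{t-1-u}\zeta_u .$$

For a fixed $T$, use the norm $\|x\|_*^2=\sum_{t\le T}r^t\mathbb E|x_t|^2$, which is finite for these processes. The three terms are bounded as follows.

- The first has norm $\lesssim\sqrt\tau|e_0|$ by Lemma A.1.
- The second has norm at most $2^{-1/2}\|\tilde e\|_*$ by orthogonality and (14).
- The third has norm at most $D_2\varepsilon\|\tilde e\|_*$ by (18) and Young's convolution inequality. Here we use that $r^{t/2}\|S_t\|$ and $(\beta\sqrt r)^t$ are summable.

Choose $\varepsilon$ with $D_2\varepsilon\le1/10$, absorb the last two terms, and let $T\to\infty$. We obtain
$$\sum_tr^t\,\mathbb E|\tilde e_t|^2\lesssim\tau|e_0|^2,$$
which proves the first claim.

The length of the parameter path, including a possible exit step, satisfies
$$\sum_{t<t_\rho}|\theta^{t+1}-\theta^t|\le D_3\sum_t|\tilde e_t|\le D_4\Big(\sum_tr^t|\tilde e_t|^2\Big)^{1/2}.$$
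An exit requires this length to exceed $\rho$. Markov's inequality proves the second claim. ∎

**Proof of Theorem 3.3.** We use two published results. Let $b_j\in\mathbb R^n$ be finitely many vectors with $\sum_jb_jb_j^\top=I$.

- If $|b_j|^2\le\epsilon$ for all $j$, the indices can be split into two sets, each with $\|\sum b_jb_j^\top\|\le(2^{-1/2}+\sqrt\epsilon)^2$ (Marcus et al., 2015, Corollary 1.5).
- There are weights $s_j\ge0$, at most $4n$ of them nonzero, with $I\preceq\sum_js_jb_jb_j^\top\preceq9I$ (Batson et al., 2012, Theorem 3.1).

(a) Apply the first result to $K^{-1/2}\varphi_j$. Since $(2^{-1/2}+1/4)^2<11/12$, each part has a kernel between $K/12$ and $K$. Whiten the second part and apply the second result. This selects at most $4n$ parameters whose weighted kernel satisfies $K/12\preceq K_{\rm o}\preceq9K$.

Treat these parameters as the momentum layer, multiplying their learning rates by $s_j$. The remaining parameters include the entire first part, so $K/12\preceq K_{\rm h}\preceq K$. Theorem 2.4 applies with $C=108$, $\Gamma=0$ and $\Lambda=\lambda\ge\lambda_{\min}(K)/12$.

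(b) Let $b_1,\dots,b_n$ be an orthonormal basis. Take 16 copies of each column $b_1\pm\sqrt\lambda\,b_i$, for $i=2,\dots,n$. Then
$$K=32\operatorname{diag}(n-1,\lambda,\dots,\lambda),\qquad\varphi_j^\top K^{-1}\varphi_j=\frac1{32(n-1)}+\frac1{32}\le\frac1{16}.$$
Part (a) gives $\mathcal T=O(\lambda^{-1/2})$.

If fewer than $n-1$ parameters have momentum, choose a unit vector $v\perp b_1$ orthogonal to their columns. Every column satisfies $\langle v,\varphi_j\rangle^2\le\lambda|\varphi_j|^2$. By (17),
$$\langle v,P(1)v\rangle=\sum_{j:\beta_j=0}\eta_j\langle v,\varphi_j\rangle^2\le\lambda\operatorname{tr}N_1\le\lambda\sqrt{2Bn}.$$
Equation (16) now gives $\mathcal T\ge1/(\lambda\sqrt{2Bn})$. ∎

## Appendix C. Proofs for Section 4

**Proof of Corollary 4.1.** In the feature matrix, replace the row $h(x_n)$ by $(h(x_n)-h(x_1))/\Delta$. The result converges to a matrix of full row rank. Hence $\lambda=\Omega(\Delta^2)$.

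Take all $\alpha_l=1$. By Lemma 3.1, Assumption 2.3 holds with $\Gamma=0$, $\Lambda=\lambda$ and fixed $C$. The quantities $R$ and $\tilde\kappa$ stay bounded, so $\tau=O(\Delta^{-1})$. Apply Theorem 3.2 with $J^\circ=J(\theta^*)$ and sufficiently small $\rho$. Cauchy–Schwarz gives $\mathcal T_{\rm loc}=O(\Delta^{-1})$.

For the lower bounds, fix the hyperparameters and $\rho$, and let $\theta^0\to\theta^*$ along a ray. Over any fixed horizon there are finitely many batch sequences. For each one, no exit occurs in the limit, and the rescaled residuals converge to those of the linearization. Since $J(\theta^*)$ has full row rank, every initial residual direction arises in this way. Fatou's lemma shows that $\mathcal T_{\rm loc}$ is at least the training time of the linearization.

Let $v=(-1,0,\dots,0,1)/\sqrt2$. Smoothness gives $|v|_{K_l}^2=O(\Delta^2)$ for every layer, while each $\operatorname{tr}K_l$ stays bounded away from zero. Proposition 2.1(a) gives $\Omega(\Delta^{-2})$ for common momentum. For arbitrary coefficients, (17) gives $|v|_{N_1}^2=O(\Delta^2)$, and the choice $s=\Delta$ gives $\Omega(\Delta^{-1})$. ∎

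**Proof of Corollary 4.2.** Put $\Pi=\operatorname{diag}(\pi_j)$. The linearized residual and kernels are
$$e=\Sigma^{1/2}(\delta W+\delta U\,W)\Pi^{1/2},\qquad K_{\rm o}=\Sigma\otimes\Pi,\qquad K_{\rm h}=\Sigma\otimes\Pi^{1/2}W^\top W\Pi^{1/2}.$$
We prove (3) without its last term. That inequality is preserved by direct sums and by scaling both kernels equally. After diagonalizing $\Sigma$, it therefore suffices to treat the second tensor factors.

For $\mu=0$ the inequality follows from $\Gamma\ge1$. For $\mu>0$, let $\mathcal I$ consist of the $k$ indices in $\{1,\dots,V\}$ closest to $x=1/\mu$. These are consecutive, and each $j\notin\mathcal I$ has $|j-x|\ge k/2$. For such $j$,
$$\frac{(\pi_j-\mu)^2}{\pi_j(\pi_j+\mu)}\ge\Big(\frac{x-j}{x+j}\Big)^2\ge\Big(\frac{|x-j|}{2V+|x-j|}\Big)^2\ge\Big(\frac k{5V}\Big)^2 .$$
Split $b=\Pi^{1/2}v$ into its parts inside and outside $\mathcal I$. The preceding bound gives
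$$|b_{\rm out}|^2\le(5V/k)^2\big|(\Pi+\mu I)^{-1/2}(\Pi-\mu I)v\big|^2 .$$
The hypothesis on $W$ gives $|b_{\rm in}|\le2|Wb|+2\|W\||b_{\rm out}|$. Hence
$$|b|^2\le8|Wb|^2+(1+8\|W\|^2)|b_{\rm out}|^2,$$
which proves the stated constants.

The sampling noise is $\xi=(B^{-1}\sum_ia_ia_i^\top-I)e$, with independent $a_i\sim N(0,I_d)$. Assumption 2.2 holds with $\tilde\kappa=d+1$ and $R^2=2\|W\|^2\operatorname{tr}\Sigma$. Since $\lambda=\lambda_{\min}(\Sigma)/V$ and $\|K_{\rm o}\|=\|\Sigma\|$, Theorem 2.4 gives $\mathcal T=O(\sqrt{\operatorname{cond}\Sigma})$.

With common momentum, the weighted kernel has the form $\Sigma\otimes Z$ with $Z\succeq0$. If $Z=0$, then $\mathcal T=\infty$. Otherwise, take a unit eigenvector $u$ of $Z$ with positive eigenvalue, and start from $e_0=vu^\top$. The vector $e_tu$ follows an instance of (G) whose kernel is proportional to $\Sigma$. Proposition 2.1(a) gives
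$$\mathcal T\ge\frac{\operatorname{tr}\Sigma}{4B\lambda_{\min}(\Sigma)}\ge\frac{\operatorname{cond}\Sigma}{4B}.\qquad∎$$
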